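# Online Learning and Unlearning with Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning-unlearning, introduced by Hu, Schölkopf and Sanyal, an online convex optimiser must honour $k$ deletion requests during $T$ rounds. For smooth, strongly convex costs in dimension $d$, their passive algorithm unlearns approximately, with Rényi parameter $\varepsilon$, and has regret bound $O(\log T+k^2+dk^{2.2}/\varepsilon)$. We give a deterministic passive algorithm that unlearns *exactly* and has regret $O(\log T+k)$. It needs no smoothness and uses two subgradients per round. The rate is optimal, even among algorithms that retrain from scratch and unlearn only approximately. For convex costs with quadratic growth, we improve both deletion terms of the known bounds and determine the minimax regret. Finally, we show that without strong convexity, passive first-order methods in high dimension can beat restarting by at most logarithmic factors.

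## 1 Introduction

A model trained on a stream may be asked to forget an earlier data point while it continues to learn. Retraining after each request requires storing and replaying the stream. Restarting requires no computation, but it discards everything learned so far. The question is how much regret a learner must incur if it avoids replay.

Much of the theory of unlearning concerns a fixed training set [4, 5, 6], including recent work on long sequences of requests [7]. Exact methods based on total variation stability also cover sequential algorithms, but they recompute from stored data when a coupling fails [8, 9].

Hu, Schölkopf and Sanyal [1, 2] formulated the problem for online convex optimization. Their main algorithm is passive: it runs online gradient descent (OGD) and adds Gaussian noise at each deletion. For smooth costs, their regret bounds are $O(\log T+k^2+dk^{2.2}/\varepsilon)$ under strong convexity and $O(\sqrt T+k^{1.1}\sqrt{dT/\varepsilon}+k^2)$ under quadratic growth. They leave lower bounds open, and ask whether other online learners are better suited to unlearning. Stewart [3] later stated a bound of order $\log T+k^{3/2}/\sqrt\varepsilon$ for a noisy quasi-Newton method on strongly convex costs, against a fixed comparator.

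We show that strongly convex costs need no noise at all. Alongside its main iterate, our learner trains fresh models on disjoint intervals and gradually mixes each one into its predictions. Each such model costs constant regret and can later serve as a warm start. A deletion affects at most one of them.

Our contributions are as follows.

- **Exact passive unlearning.** For $\mu$-strongly convex, $L$-Lipschitz costs, we obtain exact unlearning with regret $O\big(\frac{L^2}{\mu}(\log T+k)\big)$ on every deletion schedule, without knowing $T$ or $k$ (Theorems 1 and 2).
- **Convex costs.** We replace $k^{1.1}\sqrt{dT/\varepsilon}$ by $k\sqrt{d/\varepsilon}$, and $k^2$ by $k^2\sqrt{k/T}$ (Theorem 3).
- **Lower bounds.** We determine the minimax regret in both settings (Theorems 4 and 5). We also show that our dimension-free guarantee has no first-order analogue for general convex costs (Theorem 6).

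Section 2 gives the model, and Sections 3 and 4 give the algorithms. Section 5 contains the lower bounds and Section 6 compares the results. Full proofs are in the appendices.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**Online Convex Optimization.** Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter $D$, Euclidean projection $\Pi$, and a fixed starting point $o\in\mathcal K$. In round $t$ the learner outputs $z_t\in\mathcal K$ and then receives a convex, $L$-Lipschitz cost $f_t$. We write $\nabla f_t(z)$ for a subgradient of norm at most $L$. If the costs are $\mu$-strongly convex, strong monotonicity of subgradients gives $D\le 2L/\mu$.

**Divergences.** $D_\alpha$ is the Rényi divergence of order $\alpha\ge1$, and $D_1$ is the Kullback–Leibler divergence. We use its standard properties [10]: monotonicity in $\alpha$, post-processing, adaptive composition, and
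$$D_\alpha\big(\mathcal N(v,\sigma^2I)\,\|\,\mathcal N(0,\sigma^2I)\big)=\alpha\|v\|^2/(2\sigma^2).$$

### 2.2 Online Learning-Unlearning

We follow the model of [1]. Request $i$ arrives in round $\tau_i$, before the output, and names an earlier round $u_i<\tau_i$. The $u_i$ are distinct and $\tau_1<\dots<\tau_k\le T$. We set $\tau_0=1$ and $\tau_{k+1}=T+1$. An oblivious adversary fixes the costs and requests. An algorithm for this game is an *online learner-unlearner* (OLU).

**Certified OLU.** In the $i$-th *reference run*, the same algorithm receives the skip symbol $\perp$ in place of $f_{u_1},\dots,f_{u_i}$, and it receives empty requests at times $\tau_1,\dots,\tau_i$.

**Definition 1.** An algorithm is an $(\alpha,\varepsilon)$-OLU if, for every instance and every $i\le k$, the laws $P$ and $P'$ of $(z_t)_{\tau_i\le t<\tau_{i+1}}$ in the real run and the $i$-th reference run satisfy $D_\alpha(P\|P')\le\varepsilon$. It is *exact* if $P=P'$ always.

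This is the definition of [1], with the interval after the last request included. We call an OLU *passive* if it accesses $f_t$ only during round $t$. In particular, it does not see the deleted cost when a request arrives. We call an OLU *blind* if it uses only the times of requests and not their indices. The noisy OGD of [1] is passive. With a constant step size on convex costs, it is also blind.

**OLU Regret.** Let $F=\sum_{t\le T}f_t$, let $z_i^\star$ minimise $F-\sum_{j\le i}f_{u_j}$ over $\mathcal K$, and let $i(t)=|\{i\ge1:\tau_i<t\}|$. As in [1],
$$\operatorname{Regret}_T=\sum_{t=1}^T\big[f_t(z_t)-f_t(z^\star_{i(t)})\big].$$

**Assumption 1 (Quadratic growth).** For all $z\in\mathcal K$, $F(z)-F(z_0^\star)\ge\frac\lambda2\|z-z_0^\star\|^2$.

The assumption is vacuous for $\lambda=0$. For $\mu$-strongly convex costs it holds with $\lambda=\mu T$. It limits how far the comparator can move.

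**Lemma 1** (as in [1])**.** Under Assumption 1, $\|z_i^\star-z_0^\star\|\le r:=\min\{D,2kL/\lambda\}$ for all $i$, where $r=D$ if $\lambda=0$.

*Proof.* By optimality of $z_i^\star$,
$$\tfrac\lambda2\|z_i^\star-z_0^\star\|^2\le F(z_i^\star)-F(z_0^\star)\le\sum_{j\le i}\big[f_{u_j}(z_i^\star)-f_{u_j}(z_0^\star)\big]\le kL\|z_i^\star-z_0^\star\|.\qquad\square$$

## 3 Exact Passive Unlearning

In this section the costs are $\mu$-strongly convex.

**Checkpoint OLU.** The algorithm works in *epochs*. An epoch of *level* $h$ lasts $n=2^h$ rounds, unless a request interrupts it. There are two iterates: a main iterate $x$, and a fresh iterate $y$ that starts every epoch at $o$. Each takes subgradients at its own position, so $y$ depends only on the current epoch. For $1\le s\le n$ the weight of $y$ is $p_s$, and for $0\le s\le n$ the accumulated weights of $x$ and $y$ are $A_s$ and $B_s$:
$$p_s=\frac{2s-1}{2n},\qquad A_s=\frac n2+s-\frac{s^2}{2n},\qquad B_s=\frac{s^2}{2n}.$$
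Thus $A_s-A_{s-1}=1-p_s$ and $B_s-B_{s-1}=p_s$. A completed epoch stores $y$ as a *checkpoint*. We say that the checkpoint is *born* in the first round of that epoch.

**Algorithm 1 (Checkpoint OLU).** Start with $h=s=0$, $x=y=o$ and an empty list $\mathcal C$. In round $t$:

1. If a request for round $u$ arrives, do the following. For an empty request, let $u$ be the earliest $\perp$ round not yet used in this step.
   - (a) $\mathrm{Drop}(u)$: remove from $\mathcal C$ the newest checkpoint born at or before $u$, if there is one.
   - (b) Remove the newest remaining checkpoint, if there is one. Set $x$ to this checkpoint if $h\ge2$, and to $o$ otherwise.
   - (c) Set $h\gets\max\{h-2,0\}$, $s\gets0$ and $y\gets o$.
   - (d) Keep only the $h$ newest checkpoints.
2. Set $n\gets2^h$ and $s\gets s+1$. Output $z_t=(1-p_s)x+p_sy$.
3. If $f_t\ne\perp$, update
$$x\gets\Pi\Big[x-\frac{1-p_s}{\mu A_s}\nabla f_t(x)\Big],\qquad y\gets\Pi\Big[y-\frac{p_s}{\mu B_s}\nabla f_t(y)\Big].$$
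4. If $s=n$, append $y$ to $\mathcal C$ with birth $t-n+1$. Set $h\gets h+1$, $s\gets0$ and $y\gets o$.

Between rounds, $|\mathcal C|=h$. Reaching level $h$ takes at least $2^h-1$ rounds, so at most $\log_2(T+1)$ checkpoints are stored. A request needs no gradient computation.

### 3.1 Unlearning guarantee

**Theorem 1.** Algorithm 1 is an exact OLU. After request $i$, its whole state $(h,s,x,y,\mathcal C)$ equals its state in the $i$-th reference run.

**Proof Sketch.** A deleted cost can affect only $x$, $y$ and the checkpoint of its own epoch. Step 1 discards all three. The reference run handles the same indices in sorted order. This gives the same list, because Drop operations commute. See Appendix A.1. $\square$

### 3.2 Regret guarantee

**Theorem 2.** For $\mu$-strongly convex, $L$-Lipschitz costs and any $k$ requests, Algorithm 1 satisfies
$$\operatorname{Regret}_T\le\frac{L^2}{2\mu}\big(3\log_2(T+1)+15k+5\big).$$

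**Proof Sketch.** Because the weight of $y$ rises from near zero, an epoch costs $O(L^2/\mu)$ whatever its length. A completed epoch also leaves a negative term $-\frac{\mu n}{4}\|y-w\|^2$ in the regret against any comparator $w$. This term pays for a later restart from that checkpoint. A request lowers the level by at most two, so there are $O(\log T+k)$ epochs. See Appendix A.2. $\square$

The bound in [1, Theorem 2] is $\frac{L^2}{\mu}(\log T+2k^2+\sqrt3\,dk^{1.7}\mathcal G_1/\varepsilon)$, where $\mathcal G_1$ depends on the schedule. It assumes $\beta$-smoothness and $u_i\ge\frac12+\beta/\mu$. Theorem 2 removes both assumptions and the last term, and it replaces $k^2$ by $k$. Since the algorithm is deterministic, the regret bound also holds against adaptive adversaries. The price is one extra subgradient per round and $O(\log T)$ stored vectors.

The ingredients have precedents. Training on isolated parts of the data is the idea behind SISA [4]. Linearly increasing weights remove a logarithm in stochastic optimization [11]. Negative regret terms pay for restarts in a different setting in [12].

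## 4 Passive Unlearning without Strong Convexity

For convex costs we keep the Gaussian noise of [1], but we add it to a slowly moving *anchor*. At each request, the anchor moves part of the way towards the current iterate, and learning resumes from there. This is the Lookahead update [13], triggered by deletions. The slow anchor has low sensitivity, while the fast iterate follows the changing comparator.

We need update maps $G_t:\mathcal K\to\mathcal K$ such that, for all $z,w\in\mathcal K$,
$$\|G_t(z)-G_t(w)\|\le\|z-w\|,\qquad\|G_t(z)-z\|\le\eta L,\tag{C1}$$
$$f_t(z)-f_t(w)\le\frac{\|z-w\|^2-\|G_t(z)-w\|^2}{2\eta}+\frac{\eta L^2}2.\tag{C2}$$

**Lemma 2.** The proximal map $G_t(z)=\arg\min_{v\in\mathcal K}\{f_t(v)+\|v-z\|^2/(2\eta)\}$ satisfies (C1) and (C2). If $f_t$ is convex and $\beta$-smooth on $\mathbb R^d$, so does the composition of $m=\lceil\eta\beta/2\rceil$ projected gradient steps of size $\eta/m$.

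For $\eta\le2/\beta$, the second choice is a single OGD step.

**Algorithm 2 (Anchored OLU).** Given $T$, $\lambda$, $\varepsilon>0$ and a bound $k\le T$ on the number of requests, set
$$W=\sqrt{T+\frac{dk^2}\varepsilon},\qquad\eta=\frac{2D+r\sqrt{k+1}}{L\sqrt T},\qquad\theta=\frac{D}{\eta LW}\le\frac12,\qquad\sigma^2=\frac{k(\theta\eta L)^2}{2\varepsilon}.$$
Start with $a=z=o$. In round $t$:

1. If a request arrives, draw $\xi\sim\mathcal N(0,\sigma^2I)$, set $a\gets\Pi[(1-\theta)a+\theta z+\xi]$, and set $z\gets a$.
2. Output $z_t=z$. If $f_t\neq\perp$, set $z\gets G_t(z)$.

**Theorem 3.** Algorithm 2 is a passive, blind $(\alpha,\alpha\varepsilon)$-OLU for every $\alpha\ge1$. Under Assumption 1,
$$\mathbb E[\operatorname{Regret}_T]\le2DL\sqrt{T+dk^2/\varepsilon}+4Lr\sqrt{(k+1)T}.$$

The proofs in [1] use Assumption 1 with $\lambda$ equal to $\kappa$ times the longest gap in the request schedule, so $\lambda\ge\kappa T/(k+1)$. For such $\lambda$ our bound is
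$$O\Big(DL\sqrt T+DLk\sqrt{d/\varepsilon}+\frac{L^2k^2}{\kappa}\sqrt{k/T}\Big).$$
This improves both deletion terms of [1, Theorem 5]. It is also at most a constant times the schedule-dependent bound of [1, Theorem 3], whose noise term is always $\Omega(DLdk^{2.2}/(\varepsilon\sqrt T))$. Unlike that result, ours is tuned with knowledge of $T$, $k$ and $\lambda$.

If replay is allowed, the noise is unnecessary.

**Proposition 1.** Under Assumption 1, an exact OLU that replays the retained costs achieves regret at most $2DL\sqrt T+kDL+4Lr\sqrt{(k+1)T}$.

## 5 Lower Bounds

In this section $\mathcal K$ is the ball of radius $R=D/2$ about the origin, and $c,C>0$ are absolute constants. The adversary makes at most $k$ requests, and the learner may know all parameters. We state the bounds for $(1,\varepsilon)$-OLUs, so they also hold for every $\alpha>1$. Theorems 4 and 5 place no limit on computation or memory.

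**Theorem 4.** Let $R=L/(2\mu)$ and $k<T$. For every $(1,\varepsilon)$-OLU there is an instance with $L$-Lipschitz costs of the form $\frac\mu2\|z-y_t\|^2$ on which
$$\mathbb E[\operatorname{Regret}_T]\ge c\,\frac{L^2}\mu\big(\log T+ke^{-4\varepsilon/d}\big).$$

Algorithm 1 is therefore optimal up to a constant for every $0\le\varepsilon\le d$, even on smooth costs. The term $k$ has a simple cause: a learner whose data are deleted immediately has nothing to learn from. Retraining pays this price too.

**Theorem 5.** Let $1\le k\le T/8$, $\varepsilon\le d$ and $0\le\lambda\le LT/(2D)$. Over convex $L$-Lipschitz instances satisfying Assumption 1, every $(1,\varepsilon)$-OLU has worst-case expected regret at least
$$c\big(DL(\sqrt T+k)+Lr\sqrt{kT}\big).$$
For a blind OLU, it is also at least $cDL\min\{k\sqrt{d/\varepsilon},\sqrt{kT}\}$.

Restarting OGD at every request is exact and blind. Its regret is $O(DL\sqrt{kT})$, by the standard bound [14] and Cauchy–Schwarz. Combining this with Section 4 gives the following.

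**Corollary 1.** In the range of Theorem 5, the minimax regret is $\Theta\big(DL(\sqrt T+k)+Lr\sqrt{kT}\big)$. Among blind OLUs it is
$$\Theta\Big(DL\sqrt T+DL\min\{k\sqrt{d/\varepsilon},\sqrt{kT}\}+Lr\sqrt{kT}\Big).$$

Algorithm 1 avoids any dependence on $d$ by using the deleted indices. Our last result shows that a first-order passive method cannot attain the convex minimax rate in this way. Call an OLU *$q$-query passive* if it accesses $f_t$ only through at most $q$ value-and-subgradient queries in $\mathcal K$, made in round $t$ after the output. Its memory and other computation are unrestricted. As usual, the choice of subgradients is part of the instance.

**Theorem 6.** Let $q\ge1$, $1\le k\le T/8$ and $d\ge(1+\varepsilon)(qT)^C$. For every $q$-query passive $(1,\varepsilon)$-OLU there is a convex $L$-Lipschitz instance on which
$$\mathbb E[\operatorname{Regret}_T]\ge\frac{c\,DL\sqrt{kT/q}}{\log^{3/2}(qT)}.$$
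In this instance all costs share a minimiser, and Assumption 1 holds with $\lambda=LT/D$.

**Proof Sketch.** We adapt Nemirovski's function [15], which reveals $N$ hidden directions one after another. Each subgradient also carries a random tag that identifies the chain of earlier answers used to reach it. A good output must correlate with the tag of a chain of length at least $N$. Random deletions at all time scales hit every such chain, and the reference run cannot know the tag of a chain that was hit. See Appendix C.3. $\square$

On these instances Proposition 1 gives regret $O(DL(\sqrt T+k))$, so the lower bound comes from the restricted access to the costs.

## 6 Discussion and Open Problems

| Result | Assumptions | Regret | Unlearning |
|---|---|---|---|
| Passive [1] | SC, smooth, restricted indices | $\log T+k^2+dk^{2.2}/\varepsilon$ | approximate |
| Active [1] | SC, smooth, aligned minimisers, restricted indices | $\log T+k^2+dk/\varepsilon$ | approximate, with replay |
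| Stewart [3] | SC, fixed comparator | $\log T+k^{3/2}/\sqrt\varepsilon$ | approximate |
| Restart | SC | $k\log(eT/k)$ | exact |
| **Algorithm 1** | SC | $\log T+k$ (optimal) | exact |
| Passive [1] | QG, smooth | $\sqrt T+k^{1.1}\sqrt{dT/\varepsilon}+k^2$ | approximate |
| **Algorithm 2** | QG, smooth or proximal steps | $\sqrt T+k\sqrt{d/\varepsilon}+k^2\sqrt{k/T}$ | approximate |

*Table 1: Orders of regret for $k\ge1$. SC means strongly convex, and QG means convex with quadratic growth as used in [1]. Earlier bounds are quoted as stated, and our proofs rely on none of them. Bounds and theorem numbers from Hu et al. refer to the arXiv version [1]; we have not compared against the text of the journal version [2].*

For strongly convex costs, neither replay nor approximate unlearning with $\varepsilon\le d$ improves the worst-case regret of Algorithm 1 by more than a constant. For convex costs, replay with proximal steps can help by a polynomial factor over first-order passive methods.

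Two questions remain open. The first is whether Theorem 2 can be achieved with a constant number of stored vectors. The second is the optimal convex regret of passive learners that use the deleted indices. Theorem 6 settles this up to logarithms only for nonsmooth costs, constant $q$ and large $d$. It does not cover smooth costs or proximal access.

## References

[1] Y. Hu, B. Schölkopf, A. Sanyal. Online learning and unlearning. arXiv:2505.08557, 2025.

[2] Y. Hu, B. Schölkopf, A. Sanyal. Online learning and unlearning: efficient algorithms with near-optimal regret guarantees. *TMLR*, 2026.

[3] K. Stewart. Mo' memory, mo' problems: stream-native machine unlearning. arXiv:2508.10193, 2025.

[4] L. Bourtoule et al. Machine unlearning. *IEEE S&P*, 2021.

[5] S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. *ALT*, 2021.

[6] A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: algorithms for machine unlearning. *NeurIPS*, 2021.

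[7] H. Benarroch, J. Atif, O. Cappé. Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993, 2026.

[8] E. Ullah, R. Arora. From adaptive query release to machine unlearning. *ICML*, 2023.

[9] T. Nguyen-Tang, R. Arora. Exact unlearning in reinforcement learning. arXiv:2606.04182, 2026.

[10] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[11] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[12] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656, 2022.

[13] M. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*, 2019.

[14] E. Hazan. Introduction to online convex optimization. arXiv:1909.05207, 2019.

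[15] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[16] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[17] B. Balle, G. Barthe, M. Gaboardi, J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*, 2019.

[18] J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

## A Omitted Proofs for Section 3

### A.1 Unlearning guarantee

*Proof of Theorem 1.* Levels and epoch boundaries depend only on the request times. They therefore agree in the real run and the $i$-th reference run. For each $j\le i$, the $j$-th smallest of $u_1,\dots,u_i$ is less than $\tau_j$, because $u_1,\dots,u_j<\tau_j$. Hence the reference run executes Step 1 on exactly these indices, in increasing order.

**Step 1(d) can be ignored.** Let $\tilde{\mathcal C}$ be the list in the variant that omits Step 1(d). We claim that between rounds, $\mathcal C$ consists of the $h$ newest entries of $\tilde{\mathcal C}$, and all other variables agree. Steps 2–4 preserve this, as does a request with $h\le1$.

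Consider a request with $h\ge2$. Either Drop removes the same entry from both lists, or it leaves the $h$ newest entries of both untouched. In each case the $h-1$ newest entries agree after Step 1(a). Step 1(b) then selects the same $x$, and the $h-2$ newest remaining entries agree. This proves the claim, so it suffices to analyse the variant.

**The order of the indices is irrelevant.** For $u\le v$, the operations $\mathrm{Drop}(u)$ and $\mathrm{Drop}(v)$ commute. If some entry was born in $(u,v]$, they act on disjoint parts of the list. Otherwise they coincide on the list and on all its sublists.

The removal in Step 1(b) of request $j$ is $\mathrm{Drop}(\tau_j-1)$. Checkpoints created after that request are born at or after $\tau_j$, so neither of its drops could select them. The list after Step 1(a) of request $i$ can therefore be computed as follows. Start from all checkpoints created before round $\tau_i$, and apply Drop with the arguments
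$$u_1,\dots,u_i,\quad\tau_1-1,\dots,\tau_{i-1}-1.$$
Since these operations commute, the surviving epochs are the same in both runs.

**The surviving checkpoints are equal.** Consider the epoch containing $u_j$, for $j\le i$. If it was not completed before round $\tau_j$, it was interrupted and has no checkpoint. Otherwise its checkpoint, if still listed at time $\tau_j$, is the newest one born at or before $u_j$. The real run removes it then.

Thus no epoch that survives Step 1(a) of request $i$ contains any of $u_1,\dots,u_i$. A checkpoint depends only on the costs in its own epoch, so the two lists are identical. The rest of Step 1 sets $x$ and $y$ from this list and $o$. The states now agree, and both runs receive the same costs until the next request. $\square$

### A.2 Regret guarantee

*Proof of Theorem 2.* Fix $w\in\mathcal K$. Let $v\in\mathcal K$, $M\ge0$, $p>0$ and $v^+=\Pi\big[v-\frac{p}{\mu(M+p)}\nabla f_t(v)\big]$. Since projection is nonexpansive,
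$$\frac{\mu(M+p)}2\|v^+-w\|^2\le\frac{\mu(M+p)}2\|v-w\|^2-p\langle\nabla f_t(v),v-w\rangle+\frac{p^2L^2}{2\mu(M+p)}.$$
Strong convexity then gives the weighted form of the usual OGD inequality [14]:
$$p\,[f_t(v)-f_t(w)]\le\frac{\mu M}2\|v-w\|^2-\frac{\mu(M+p)}2\|v^+-w\|^2+\frac{p^2L^2}{2\mu(M+p)}.\tag{1}$$

Write the checkpoints as $a_1,\dots,a_h$, oldest first. When $s$ rounds of the current epoch have been completed, define
$$\Phi=\frac\mu2\Big(A_s\|x-w\|^2+B_s\|y-w\|^2+\sum_{j=1}^h2^{j-2}\|a_j-w\|^2\Big).$$
Initially $\Phi\le\mu D^2/4\le L^2/\mu$. We track $\Phi$ through the three kinds of step.

**Learning steps.** By convexity, $f_t(z_t)\le(1-p_s)f_t(x)+p_sf_t(y)$. Apply (1) to $x$ with $(M,p)=(A_{s-1},1-p_s)$, and to $y$ with $(M,p)=(B_{s-1},p_s)$. This gives
$$f_t(z_t)-f_t(w)\le\Phi_{\rm before}-\Phi_{\rm after}+\frac{L^2}{2\mu}\Big(\frac{(1-p_s)^2}{A_s}+\frac{p_s^2}{B_s}\Big).$$
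We have $A_s\ge n/2$, $\sum_{s\le n}(1-p_s)=n/2$ and $p_s^2/B_s\le2/n$. So the last term sums to at most $3L^2/(2\mu)$ over any epoch, complete or not.

**Completing an epoch.** At level $h$, the final weight $A_n=2^h$ equals $A_0$ at level $h+1$. The final weight $B_n=2^{h-1}$ equals the weight of the new checkpoint $a_{h+1}$. The new $y$ has weight $B_0=0$. Hence Step 4 leaves $\Phi$ unchanged.

**Requests.** Suppose $h\ge2$. The new $x$ is $a_h$ or $a_{h-1}$, which had weight at least $2^{h-3}$. Its new weight is $A_0$ at level $h-2$, which is $2^{h-3}$. The indices of the surviving checkpoints do not increase, and all other terms disappear. Hence $\Phi$ does not increase. If $h\le1$, the algorithm returns to its initial state, so $\Phi$ increases by at most $L^2/\mu$.

**Counting epochs.** A completed epoch raises $h$ by one, and a request lowers it by at most two. Since $h\le\log_2(T+1)$, at most $\log_2(T+1)+2k$ epochs are completed. At most $k+1$ epochs are incomplete. As $\Phi\ge0$, summing gives
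$$\sum_{t=1}^T[f_t(z_t)-f_t(w)]\le\frac{3L^2}{2\mu}\big(\log_2(T+1)+3k+1\big)+\frac{(k+1)L^2}\mu.$$
Take $w=z_0^\star$. By Lemma 1 with $\lambda=\mu T$, passing to the comparators $z^\star_{i(t)}$ adds at most $TLr\le2kL^2/\mu$. The total is the stated bound. $\square$

## B Omitted Proofs for Section 4

*Proof of Lemma 2.* Proximal maps are nonexpansive. For $z^+=G_t(z)$, strong convexity of the proximal objective gives
$$f_t(z^+)-f_t(w)\le\frac{\|z-w\|^2-\|z^+-w\|^2-\|z^+-z\|^2}{2\eta}.$$
Taking $w=z$ and using the Lipschitz bound yields $\|z^+-z\|\le\eta L$. To obtain (C2), add the inequality
$$f_t(z)-f_t(z^+)\le L\|z^+-z\|\le\frac{\|z^+-z\|^2}{2\eta}+\frac{\eta L^2}2.$$

In the smooth case, each step has size at most $2/\beta$ and is therefore nonexpansive. It moves the point by at most $\eta L/m$, which proves (C1). The iterates $z^0=z,\dots,z^m$ satisfy
$$f_t(z^j)-f_t(w)\le\frac m{2\eta}\big(\|z^j-w\|^2-\|z^{j+1}-w\|^2\big)+\frac{\eta L^2}{2m},\qquad f_t(z)-f_t(z^j)\le\frac{j\eta L^2}m.$$
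Adding these and averaging over $0\le j<m$ gives (C2). $\square$

*Proof of Theorem 3.* **Unlearning guarantee.** We use privacy amplification by iteration [16], as in [1], written as a coupling in the style of [17]. Fix $i$ and put $\Delta=\theta\eta L$. The anchor after request $j$ is $\Pi X_j$, where $X_0=o$ and
$$X_j=\psi_j(X_{j-1})+\xi_j,\qquad\psi_j=\big[(1-\theta)\mathrm{Id}+\theta\,G_{\tau_j-1}\circ\dots\circ G_{\tau_{j-1}}\big]\circ\Pi.$$
The reference run uses maps $\psi_j'$ in which $G_{u_1},\dots,G_{u_i}$ are replaced by the identity. Let $m_j$ count the indices $u_1,\dots,u_i$ that lie in $[\tau_{j-1},\tau_j)$. By (C1),
$$\|\psi_j(X)-\psi'_j(Y)\|\le\|X-Y\|+m_j\Delta.$$
The numbers $e_j=m_1+\dots+m_j-j$ are nonnegative for $j\le i$, and $e_i=0$.

Define $Y_0=o$ and $Y_j=\psi_j'(Y_{j-1})+v_j+\xi_j$. Here $v_j$ is the projection of $\psi_j(X_{j-1})-\psi'_j(Y_{j-1})$ onto the ball of radius $\Delta$ about the origin. Then
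$$\|X_j-Y_j\|\le\big(\|X_{j-1}-Y_{j-1}\|+(m_j-1)\Delta\big)_+.$$
By induction $\|X_j-Y_j\|\le e_j\Delta$, so $X_i=Y_i$.

Thus $X_i$ is the output of the reference recursion driven by the noises $v_j+\xi_j$. Each $v_j$ is determined by the earlier shifted noises and has norm at most $\Delta$. Adaptive composition bounds the divergence by $i\alpha\Delta^2/(2\sigma^2)\le\alpha\varepsilon$. The outputs on $[\tau_i,\tau_{i+1})$ are the same function of the anchor in both runs, so post-processing gives the claim.

**Regret guarantee.** Let $a_i$ be the anchor on $I_i=[\tau_i,\tau_{i+1})$, and let $b_i$ be the iterate after the last update in $I_i$. Put $c_i=(1-\theta)a_i+\theta b_i$ and $w=z_0^\star$. By (C2),
$$\sum_{t\in I_i}[f_t(z_t)-f_t(z_i^\star)]\le\frac{\|a_i-z_i^\star\|^2-\|b_i-z_i^\star\|^2}{2\eta}+\frac{\eta L^2|I_i|}2.$$
Expanding the squares shows that the numerator equals
$$\frac{\|a_i-w\|^2-\|c_i-w\|^2}\theta-(1-\theta)\|b_i-a_i\|^2+2\langle b_i-a_i,z_i^\star-w\rangle.$$
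By Lemma 1, the last two terms sum to at most $r^2/(1-\theta)\le2r^2$. Moreover,
$$\mathbb E\|a_{i+1}-w\|^2\le\mathbb E\|c_i-w\|^2+d\sigma^2.\tag{2}$$
In round $\tau_i$ with $i\geq1$, the regret uses $z^\star_{i-1}$ in place of $z_i^\star$, which costs at most $2Lr$. Telescoping gives
$$\mathbb E[\operatorname{Regret}_T]\le\frac{D^2+kd\sigma^2}{2\theta\eta}+\frac{(k+1)r^2}\eta+\frac{\eta L^2T}2+2kLr.$$
Write $Z=Lr\sqrt{(k+1)T}$. The four terms are at most $\frac34DLW$, $Z$, $DL\sqrt T+Z/2$ and $2Z$, respectively. $\square$

*Proof of Proposition 1.* Use Algorithm 2 with $W=\sqrt T$ and $\sigma=0$. At each request, recompute the anchor by running the noiseless algorithm with all costs deleted so far replaced by $\perp$. This is exactly the state of the reference run.

The points $a_{i+1}$ and $c_i$ now come from runs that differ in one cost. By (C1), $\|a_{i+1}-c_i\|\le\Delta$. So (2) holds with $2D\Delta$ in place of $d\sigma^2$. Each request contributes $2D\Delta/(2\theta\eta)=DL$, and the rest of the regret proof is unchanged. $\square$

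## C Omitted Proofs for Section 5

We draw instances at random, which suffices by averaging. A common constant can be added to all costs if nonnegative costs are required.

Fix a round $t$. Let $P$ and $P'$ be the joint laws of the instance and $z_t$ in the real run and in the reference run for the latest request up to time $t$. Before the first request, set $P'=P$. Definition 1 and the chain rule give $D_1(P\|P')\le\varepsilon$. Data processing gives, for every event $E$,
$$P(E)\le\frac{\varepsilon+\ln2}{\ln(1/P'(E))}.\tag{3}$$
The Donsker–Varadhan inequality gives, for every random variable $X$,
$$\mathbb E_{P'}e^{sX}\le e^{s^2v/2}\ \text{ for all }s\in\mathbb R\quad\Longrightarrow\quad|\mathbb E_PX|\le\sqrt{2v\varepsilon}.\tag{4}$$
We also use Khintchine's inequality: a sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$.

### C.1 Strongly convex costs

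*Proof of Theorem 4.* It suffices to prove the two terms separately.

The term $\log T$ is classical [18], and we include a proof that covers randomized learners. Make no requests. Draw $p$ uniformly from $[0,1]$. Given $p$, draw the $y_t$ independently, equal to $Re_1$ with probability $p$ and to $-Re_1$ otherwise. After $t-1$ samples, the expected posterior variance of $p$ is $1/(6(t+1))$. Comparing with $\bar y=(2p-1)Re_1$ gives
$$\mathbb E[\operatorname{Regret}_T]\ge\frac\mu2\sum_{t=1}^T\mathbb E\|z_t-\bar y\|^2\ge\frac{L^2}{12\mu}\sum_{t=1}^T\frac1{t+1}.$$

For the second term, draw $w$ uniformly from $\mathcal K$ and set $y_t=w$ for all $t$. Let $u_i=i$ and $\tau_i=i+1$ for $i\le k$. Every comparator equals $w$, so every round has nonnegative regret.

In the $i$-th reference run, $z_{i+1}$ is independent of $w$. Hence $P'(\|z_{i+1}-w\|\le\rho R)\le\rho^d$. Choose $\rho=e^{-2(\varepsilon+\ln2)/d}\ge\frac14e^{-2\varepsilon/d}$. By (3),
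$$P(\|z_{i+1}-w\|>\rho R)\ge\tfrac12.\tag{5}$$
The expected regret is therefore at least $k\mu\rho^2R^2/4\ge kL^2e^{-4\varepsilon/d}/(256\mu)$. $\square$

### C.2 Convex costs

**Padding.** Suppose that we have specified at most $T/4$ initial costs, and that all requests refer to these. *Padding at $w\in\mathcal K$* means using the cost $L\|z-w\|$ in every remaining round. Every retained sum then exceeds its value at $w$ by at least $\frac{LT}2\|z-w\|$. So all comparators equal $w$, Assumption 1 holds with parameter $LT/D$, and the padded rounds have nonnegative regret.

*Proof of Theorem 5.* Let $\mathcal R$ denote the worst-case expected regret.

**The term $DL\sqrt T$.** Draw $X_1,\dots,X_n$ independently and uniformly from $\{\pm L/\sqrt d\}^d$. Let $w=-\frac R{\sqrt d}\operatorname{sign}(\sum_jX_j)$, with the sign taken coordinatewise. Khintchine's inequality gives
$$\mathbb E\sum_{j\le n}\langle X_j,w\rangle\le-LR\sqrt{n/2}.\tag{6}$$
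Take $n=\lfloor T/4\rfloor$, present the costs $\langle X_j,z\rangle$, and pad at $w$. The learner's expected cost in the first $n$ rounds is zero, so $\mathcal R\ge LR\sqrt{n/2}$.

**The term $DLk$.** Use the second construction of Appendix C.1 with costs $L\|z-w\|$. By (5) and $\varepsilon\le d$, we get $\mathcal R\ge kLR/(8e^2)$. Together, the two bounds give an absolute constant $c_1>0$ with
$$\mathcal R\ge c_1DL(\sqrt T+k).\tag{7}$$

**The term $Lr\sqrt{kT}$.** For $k\le3$ this follows from (7). Otherwise put $m=\lfloor k/2\rfloor$, $n=\lfloor T/(4m)\rfloor$ and $b=r/10$. Since $m-1\ge k/5$, we have $(m-1)L/b\ge\lambda$.

Begin with $m$ rounds of cost $L\|z\|$, each deleted in the following round. Then play $m$ blocks. Block $j$ consists of:

- one round of cost zero;
- $n$ rounds of cost $\chi_tL\langle e_1,z\rangle$, where the $\chi_t$ are independent uniform signs with sum $\Sigma_j$;
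- one round of cost $h_j(z)=3^{-j}s_jL\langle e_1,z\rangle$, deleted in the following round, where $s_j=1$ if $\Sigma_j\ge0$ and $s_j=-1$ otherwise.

There are $2m\le k$ requests, and $M=T-m(n+3)\ge T/2$ rounds remain. With $\Sigma=\sum_j\Sigma_j$, give each remaining round the cost
$$\frac L2(\|z\|-b)_+-\frac{L\Sigma}M\langle e_1,z\rangle.$$
This is $L$-Lipschitz because $|\Sigma|\le T/4\le M/2$. Its linear part cancels the sign rounds in $F$, so $F(0)=0$ and
$$F(z)\ge(m-1)L\|z\|+\frac{ML}2(\|z\|-b)_+.$$
For $\|z\|\le2b$, the first term is at least $\frac\lambda2\|z\|^2$. For $\|z\|>2b$, the second is at least $\frac{TL}8\|z\|\ge\frac{TL}{4D}\|z\|^2\ge\frac\lambda2\|z\|^2$. Thus Assumption 1 holds.

During the sign rounds of block $j$, the comparator minimises $\frac{ML}2(\|z\|-b)_++\sum_{l\ge j}h_l(z)$. The linear part has sign $s_j$ and a nonzero slope of magnitude less than $L/2$. So the comparator is $-s_jbe_1$. Its cost on these rounds is $-Lb|\Sigma_j|$, while the learner's expected cost is zero.

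Each deleted round has regret at least $-DL$. In the last $M$ rounds the comparators have norm at most $b$, so those rounds contribute at least $-DL\,\mathbb E|\Sigma|\ge-DL\sqrt T$ in expectation. Therefore
$$\mathcal R\ge mLb\sqrt{n/2}-DL(k+\sqrt T).$$
By (7), $(1+1/c_1)\mathcal R\ge mLb\sqrt{n/2}=\Omega(Lr\sqrt{kT})$.

**Blind OLUs.** We repeat samples, as is usual in privacy lower bounds. Let $n=\lfloor\min\{d/(16\varepsilon),T/(4k)\}\rfloor$. If $n=0$, then $d/\varepsilon<16$ and (7) suffices. Otherwise present the costs $\langle X_1,z\rangle,\dots,\langle X_n,z\rangle$ cyclically $k$ times, and pad at the point $w$ of (6). Let $\tau_l=ln+1$.

Fix a round $t=in+j$ with $0\le i<k$ and $1\le j\le n$. By blindness, the joint law of the $X$'s and $z_t$ does not depend on the requested indices. We may therefore compute it with $u_l=(l-1)n+j$.

For this choice, the reference run has seen no copy of $X_j$ before round $t$. Its output is independent of $X_j$, so (4) applies to $\langle X_j,z_t\rangle$ with $v=L^2R^2/d$. Hence
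$$\mathbb E\langle X_j,z_t\rangle\ge-LR\sqrt{2\varepsilon/d}\ge-LR/\sqrt{8n}.$$
Summing over the $kn$ rounds and using (6) gives $\mathcal R\ge kLR\sqrt{n/8}$, as required. $\square$

### C.3 Passive first-order methods

*Proof of Theorem 6.* By scaling, take $R=1$ and $L=5$. Define
$$T'=\lfloor T/4\rfloor,\quad Q=qT,\quad\ell=1+\lfloor\log_2T\rfloor,\quad n=\lceil\ell T/k\rceil,\quad H=n\ln(40qT^2),$$
$$N=\lceil q(n+\ell H)\rceil,\qquad\gamma=\frac1{8N^{3/2}},\qquad\delta=\frac\gamma{200Q}.$$
Then $N=O(qT\log^3(qT)/k)$.

**The costs.** We build a finite rooted tree. Each non-root node $a$ has a parent $a^-$, a round $t(a)\le T'$ and a rank $j(a)\in\{1,\dots,N\}$.

- The root has $q+1$ children of rank 1 for each round.
- A non-root node $b$ of depth at most $Q+N$ has $q+1$ children for each round and each rank $j$ with $2\le j\le\min\{N,j(b)+1\}$.

The depth of a node is at least its rank. The logarithm of the number of nodes is polynomial in $qT$. The *path* of a node consists of the node and its non-root ancestors.

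Draw $v_1,\dots,v_N$, and a tag $\xi_a$ for every non-root node, independently from $\mathcal N(0,I/d)$. Put $g_a=v_{j(a)}+\xi_a$ and $g_{\rm root}=0$. For $t\le T'$ define
$$\phi_a(z)=\langle g_a,z\rangle+\tfrac14|\langle g_{a^-},z\rangle|-j(a)\gamma,\qquad f_t=\max\Big\{-\frac1{2\sqrt N},\ \max_{t(a)=t}\phi_a\Big\}.$$
The oracle answers using a maximising piece, with fixed tie-breaking. If this piece is $\phi_a$, we say that $a$ is *returned*. The answer is then determined by $a$, $g_a$, $g_{a^-}$ and the query.

Let $V$ be the event that the Gram matrix of all the $v_j$ and $\xi_a$ is entrywise within $1/(100N)$ of the identity. Gaussian concentration and a union bound give $\Pr(V)\ge1/2$ when $C$ is large.

On $V$, all pieces are 5-Lipschitz. Let $z^\star=-\sum_jv_j/\|\sum_jv_j\|$. On $V$, every non-root node satisfies $-\sqrt N\langle g_a,z^\star\rangle\in[0.97,1.03]$. Hence $\phi_a(z^\star)<-1/(2\sqrt N)$, and $z^\star$ minimises every $f_t$. Pad at $z^\star$. The hard distribution is this construction conditioned on $V$.

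**The requests.** A *block* is an interval $((i-1)2^sn,\,i2^sn]$ of rounds contained in $[1,T']$, with $i\ge1$ and $s\ge0$. When a block $B$ ends, draw $|B|/n$ of its rounds independently and uniformly. Queue those not drawn before, and issue one queued request per round. This schedule is independent of the costs and of the learner.

There are at most $\ell T'/n\le\min\{k,T'/8\}$ requests. Call a round *quiet* if the queue is empty when the learner produces its output. At most $T'/8$ rounds are not quiet.

**What the learner knows.** At any moment, let $\mathcal D$ consist of the root, the nodes returned so far, and their parents. We call these nodes *discovered*. Let $\mathcal D_j$ be the set of discovered nodes of rank $j$, and put
$$\nu_j(z)=\frac1{|\mathcal D_j|+1}\sum_{e\in\mathcal D_j}\langle g_e,z\rangle.$$
A run is *good* if every query and output $z$ in its first $T'$ rounds satisfies
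$$|\langle v_j,z\rangle-\nu_j(z)|\le\delta\ \text{ for all }j,\qquad|\langle\xi_a,z\rangle|\le\delta\ \text{ for all }a\notin\mathcal D.\tag{8}$$

*Claim 1.* Before conditioning on $V$, any one run, real or reference, fails to be good with probability at most $\pi=e^{-100(1+\varepsilon)}$.

Extend the learner arbitrarily to inconsistent answers, keeping its query budget and its points in $\mathcal K$. Fix its coins, the schedule, and a candidate sequence of at most $Q$ returned pieces. Simulate the learner by answering with these pieces. Each subsequent point that it produces before receiving another answer is a function of $(g_e)_{e\in\mathcal D}$, for a fixed set $\mathcal D$.

The vectors $v_j-(|\mathcal D_j|+1)^{-1}\sum_{e\in\mathcal D_j}g_e$, and the tags $\xi_a$ for $a\notin\mathcal D$, are centred Gaussians with covariance at most $I/d$. They are uncorrelated with $(g_e)_{e\in\mathcal D}$, and hence independent of it. So each inequality in (8) fails with probability at most $2e^{-d\delta^2/2}$.

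Take a union bound over all candidate sequences, points and inequalities. The logarithm of their number and $\delta^{-2}$ are both polynomial in $qT$. The claim follows for large $C$.

*Claim 2.* In a good run, the parent of every returned node was already discovered.

We use induction over the queries. By the induction hypothesis, $\mathcal D$ is closed under taking parents, and each of its non-root nodes was returned in that node's own round. So $\mathcal D$ has at most $Q$ non-root nodes, at most $q$ per round, all of depth at most $Q$. In particular, each group of $q+1$ children in the construction contains an undiscovered node.

Suppose that a query $z$ in round $t$ returns a node $a$ of rank $j$ whose parent is undiscovered. Then $a$ is undiscovered, $j\ge2$, and $j(a^-)\ge j-1$. Let $\omega$ be the maximum of $|\langle g_e,z\rangle|$ over discovered nodes of rank at least $j-1$, or zero if there are none. Then $|\nu_l(z)|\le\frac Q{Q+1}\omega$ for all $l\ge j-1$.

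By (8), every undiscovered node $e$ satisfies $|\langle g_e,z\rangle-\nu_{j(e)}(z)|\le2\delta$. Hence
$$\phi_a(z)\le\nu_j(z)+\frac{Q\omega}{4(Q+1)}-j\gamma+3\delta.$$
There are two cases.

- If $\omega\ge\gamma/4$, take a node attaining $\omega$. Let $a'$ be an undiscovered child of it with rank $j$ and round $t$. Then
$$\phi_{a'}(z)-\phi_a(z)\ge\frac\omega{4(Q+1)}-5\delta\ge\frac\gamma{32Q}-5\delta>0.$$
- If $\omega<\gamma/4$, let $a'$ be any undiscovered node with rank $j-1$ and round $t$. Then
$$\phi_{a'}(z)-\phi_a(z)\ge\gamma-\tfrac94\omega-5\delta>0.$$

Both cases contradict the maximality of $\phi_a(z)$. This proves the claim.

*Claim 3.* In a good run, if $f_t(z_t)\le-1/(4\sqrt N)$, then some $e\in\mathcal D_N$ has $|\langle\xi_e,z_t\rangle|>\delta$.

Considering an undiscovered node of rank $N$ and round $t$ gives
$$\nu_N(z_t)\le-\frac1{4\sqrt N}+N\gamma+2\delta=-\frac1{8\sqrt N}+2\delta.$$
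With $m=|\mathcal D_N|\le Q$, it follows from (8) that
$$\sum_{e\in\mathcal D_N}\langle\xi_e,z_t\rangle=(m+1)\nu_N(z_t)-m\langle v_N,z_t\rangle\le\nu_N(z_t)+Q\delta<-Q\delta.$$
The sum has at most $Q$ terms, so one of them is less than $-\delta$.

*Claim 4.* Outside an event of probability $1/20$, the following holds whenever the real run is good. At the output of every quiet round $t\le T'$, the path of each node in $\mathcal D_N$ contains a node whose round has been deleted.

Fix a block $B$. Its draws are independent of the run up to the end of $B$. Consider a node returned by then whose path uses at least $H$ distinct rounds of $B$. The draws miss all these rounds with probability at most $(1-H/|B|)^{|B|/n}\le e^{-H/n}$. There are at most $2T$ blocks and $Q$ returned nodes. So with probability at least $19/20$, no such miss occurs.

Now let $e\in\mathcal D_N$ at the output of a quiet round $t$. By Claim 2, its path uses at least $N/q\ge n+\ell H$ distinct rounds before $t$. The interval $[1,t-1]$ is a union of at most $\ell$ blocks and fewer than $n$ further rounds. Hence one of these blocks, $B$, contains at least $H$ rounds of the path.

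Apply the preceding paragraph to the deepest node of the path whose round lies in $B$. One of the rounds of the path was drawn. Since $t$ is quiet, that round has been deleted.

**Conclusion.** Let $E_t$ be the event that $|\langle\xi_e,z_t\rangle|>\delta$ for some node $e$ whose path uses a round deleted by time $t$. The reference run receives no answers in deleted rounds. If that run is good, Claim 2 shows that no such $e$ is discovered, and (8) rules out $E_t$. After conditioning on $V$, we therefore have $P'(E_t)\le2\pi$. Inequality (3) gives $P(E_t)\le1/50$.

By Claims 1, 3 and 4, and since $\Pr(V)\ge1/2$, every $t\le T'$ satisfies
$$P\Big(t\text{ is quiet and }f_t(z_t)\le-\frac1{4\sqrt N}\Big)\le\frac1{50}+2\Big(\pi+\frac1{20}\Big)\le\frac18.$$
At most $T'/8$ rounds are not quiet. So in expectation, at least $3T'/4$ rounds have regret at least $1/(4\sqrt N)$. Every other round has nonnegative regret. Therefore
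$$\mathbb E[\operatorname{Regret}_T]\ge\frac{3T'}{16\sqrt N}=\Omega\bigg(\frac{\sqrt{kT/q}}{\log^{3/2}(qT)}\bigg).\qquad\square$$
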